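# A Short Proof of the Fast Extragradient Rate for Smooth Structured Nonconvex-Nonconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast extragradient (FEG) method of Lee and Kim reduces the squared gradient norm at the rate $\mathcal O(1/k^2)$ when the saddle gradient operator is $L$-Lipschitz continuous and $\rho$-comonotone with $\rho>-\frac1{2L}$. Existing analyses propose a potential function and verify that it does not increase. This paper gives a direct proof, with the same constant and the same range of $\rho$, by bounding one sum from both sides. Comonotonicity makes the sum nonnegative, through Chebyshev's sum inequality for running means. Lipschitz continuity bounds it by a telescoping sum. The argument also covers the line-search version of FEG, and it extends the guarantee for the stochastic version to negatively comonotone operators.

## 1 Introduction

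Minimax problems without convexity or concavity arise in adversarial and robust learning. Consider

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),
$$

where $f$ is smooth. Writing $z=(x,y)$, the stationary points of $f$ are the zeros of the saddle gradient operator $F:=(\nabla_xf,-\nabla_yf)$.

Lee and Kim [12] introduced FEG for this problem, building on the extragradient method [11] and on anchoring [8, 18]. Their main theorem states that, for an $L$-Lipschitz continuous and $\rho$-comonotone $F$ with $\rho>-\frac1{2L}$ and any zero $z_*$ of $F$,

$$
\|Fz_k\|^2\le \frac{4\|z_0-z_*\|^2}{\left(\frac1L+2\rho\right)^2k^2}.
$$

Their proof starts from a potential function with suitably chosen coefficients. It adds multiples of the two assumptions to the one-step change of that function, and then expands and collects the resulting quadratic form.

We show that the two assumptions can be handled separately, which removes this computation. The key is to work with $p_k:=kFz_k$, so that $Fz_k$ is the running mean of the increments of $p_k$. Lipschitz continuity then becomes a comparison of two distances, with no parameters in it. Comonotonicity becomes the hypothesis of a Chebyshev inequality, which holds for any sequence of points and does not involve the algorithm. The theorem follows from one chain of inequalities, (8) below.

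The contributions of this paper are the following.

- We prove the main theorem of [12] at full strength, without constructing a potential function. The whole proof is in Section 7 and relies on no outside result beyond the Cauchy–Schwarz inequality.
- We obtain the line-search and stochastic guarantees of [12] from the same argument, the latter for $-\frac1{2L}<\rho\le0$ instead of $\rho=0$.
- We use the same variables to solve FEG exactly on a planar example. This shows that the constant $4$ is best possible for all but countably many $\rho\in(-\frac1{2L},\frac1L]$.

## 2 Related work

### 2.1 Analyses for monotone operators

Lieder [13] and Kim [10] obtained the sharp rate of the Halpern iteration [8] and of its proximal form. Diakonikolas [7] analyzed that iteration with a potential of the form

$$
a_k\|Fz_k\|^2-b_k\langle Fz_k,z_0-z_k\rangle,
$$

and Yoon and Ryu [18] used this form for their extra anchored gradient method.

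Several later works revisit the monotone case. Yoon and Ryu [19] showed that the trajectory of FEG merges with that of the Halpern iteration. Yoon et al. [20] derived a Lyapunov proof for FEG whose key identity is verified symbolically. Jiang and Yoon [9] view FEG as an inexact anchored proximal point method, and recover its rate from a potential descent lemma. Chen [5] explains anchoring through Tikhonov regularization, which leads to different extragradient updates with constants that are not optimized.

### 2.2 Analyses for comonotone operators

The closest earlier work is the original analysis [12], which uses a potential of the above form with coefficients depending on $\rho$. Cai, Oikonomou and Zheng [4] adapted that potential to composite inclusions. Tran-Dinh [15] gave another potential-based analysis in the composite setting, later generalized in [16]. Table 1 lists these approaches. Several of them cover more general problems than we do.

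**Table 1.** Analyses of FEG and its extensions.

| Analysis | Range of $\rho$ | Main device |
|---|---|---|
| Yoon et al. [20] | $\rho=0$ | symbolically verified Lyapunov identity |
| Jiang and Yoon [9] | $\rho=0$ | potential for an inexact proximal method |
| Cai et al. [4], Tran-Dinh [15] | $-\frac1{2L}<\rho\le0$ | potential for composite inclusions |
| Lee and Kim [12] | $\rho>-\frac1{2L}$ | potential lemma |
| This paper | $\rho>-\frac1{2L}$ | Chebyshev's inequality for running means |

### 2.3 Inequalities for running means

The tools we use are classical. Chebyshev's inequality is known to remain valid when only the running means are monotone; see Biernacki [2] and Burkill and Mirsky [3]. Our Lemma 7.1 is a vector form of this fact, and the identity behind it is the bilinear version of Welford's variance update [17]. The weights $j(j+1)$ in that identity also occur in the standard analysis of the Halpern iteration [13, 14].

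## 3 Preliminaries

Let $F:\mathbb R^d\to\mathbb R^d$, and let $z_*$ be any point with $Fz_*=0$. We work under the two assumptions of [12].

**Assumption 1** ($L$-Lipschitz continuity). There is $L>0$ such that

$$
\|Fz-Fz'\|\le L\|z-z'\|\qquad\text{for all }z,z'.
$$

**Assumption 2** ($\rho$-comonotonicity). There is $\rho>-\frac1{2L}$ such that

$$
\langle Fz-Fz',z-z'\rangle\ge\rho\|Fz-Fz'\|^2\qquad\text{for all }z,z'.
$$

Moving the right-hand side to the left gives the equivalent form

$$
\big\langle Fz-Fz',\,(z-\rho Fz)-(z'-\rho Fz')\big\rangle\ge0. \tag{1}
$$

This is the familiar statement that $F^{-1}-\rho I$ is monotone [1, 6]. Throughout, we write

$$
\eta:=\frac1L+2\rho>0 .
$$

## 4 The FEG rate for Lipschitz continuous and comonotone operators

**Algorithm 1** (FEG [12]). Given $z_0\in\mathbb R^d$, compute for $k=0,1,\ldots$

$$
\begin{aligned}
z_{k+1/2}&=z_k+\frac{z_0-z_k}{k+1}-\frac{k}{k+1}\Big(\frac1L+2\rho\Big)Fz_k,\\
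z_{k+1}&=z_k+\frac{z_0-z_k}{k+1}-\frac1LFz_{k+1/2}-\frac{k}{k+1}\,2\rho Fz_k .
\end{aligned}
$$

The following is Theorem 4.1 of [12]. We prove it in Section 7.

**Theorem 4.1.** *Under Assumptions 1 and 2, the iterates of FEG satisfy, for every zero $z_*$ of $F$ and every $k\ge1$,*

$$
\|Fz_k\|^2\le \frac{4\|z_0-z_*\|^2}{\left(\frac1L+2\rho\right)^2k^2}. \tag{2}
$$

Lee and Kim showed that (2) is attained for $\rho=0$ and $k\equiv2\pmod 4$. The next example extends their computation to the quadratic family that they used for a numerical experiment.

**Example 1.** Let $-\frac1{2L}<\rho\le\frac1L$, $\theta:=\arccos(\rho L)$, and

$$
f(x,y)=\frac{L\cos\theta}{2}(x^2-y^2)-L\sin\theta\,xy .
$$

Then Assumptions 1 and 2 hold, $z_*=0$, and FEG satisfies

$$
\|Fz_k\|^2=\sin^2\!\Big(\frac{3k\theta}{2}\Big)\cdot\frac{4\|z_0-z_*\|^2}{\eta^2k^2}.
$$

When $\theta/\pi$ is irrational, the first factor has limit superior $1$, so the constant $4$ cannot be lowered even for large $k$. (See Appendix A.)

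## 5 The rate with backtracking line-search

The adaptive method FEG-A of [12] replaces $\frac1L$ and $\rho$ in step $k$ of Algorithm 1 by $\tau_k$ and $\rho_k:=\frac{\eta_k-\tau_k}{2}$. Its line-search produces positive nonincreasing sequences $\{\tau_k\}$ and $\{\eta_k\}$ such that

$$
\begin{aligned}
\tau_k\|Fz_{k+1}-Fz_{k+1/2}\|&\le\|z_{k+1}-z_{k+1/2}\| &&(k\ge0),\\
\langle Fz_{k+1}-Fz_k,z_{k+1}-z_k\rangle&\ge\rho_k\|Fz_{k+1}-Fz_k\|^2 &&(k\ge1).
\end{aligned} \tag{3}
$$

These properties suffice for our argument, and we recover Theorem 5.1 of [12]. The proof is in Appendix B.

**Theorem 5.1.** *Let $F$ be $\rho$-comonotone for some $\rho\in\mathbb R$, and let the iterates and step sizes be as above. For every $k\ge1$ with $\tau_k+2\rho>0$,*

$$
\|Fz_k\|^2\le\frac{4\|z_0-z_*\|^2}{\big((k-1)\eta_k+\tau_k+2\rho\big)^2}.
$$

## 6 The rate under a stochastic oracle

Suppose now that Algorithm 1 uses $Fz_t+\xi_t$ in place of $Fz_t$ for $t=0,\frac12,1,\ldots$. The noise vectors are independent, with $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|^2=\sigma_t^2<\infty$. Both lines of step $k$ use the same sample $Fz_k+\xi_k$.

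**Theorem 6.1.** *Under Assumptions 1 and 2 with $\rho\le0$, the resulting iterates satisfy, for every $k\ge1$,*

$$
\mathbb E\|Fz_k\|^2\le\frac{4\|z_0-z_*\|^2}{\eta^2k^2}+\frac{6}{L\eta\,k^2}\sum_{j=0}^{k-1}\Big(j^2\sigma_j^2+(j+1)^2\sigma_{j+1/2}^2\Big).
$$

The proof is in Appendix C. For $\rho=0$ we have $L\eta=1$, and this is the bound in Theorem 6.1 of [12]. The first step uses only one sample, at $z_{1/2}=z_0$, whose variance is called $\sigma_0^2$ there and $\sigma_{1/2}^2$ here.

## 7 Convergence analysis with a running-mean lemma

Any sequence $g_k$ is the running mean of the increments $(j+1)g_{j+1}-jg_j$, $0\le j<k$. The next lemma says that, if two running means move together, their inner product is at most the mean of the inner products.

**Lemma 7.1.** *Let the vectors $g_j,w_j$ satisfy $\langle g_{j+1}-g_j,w_{j+1}-w_j\rangle\ge0$ for all $j\ge0$. Then, for all $k\ge1$,*

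$$
k\langle g_k,w_k\rangle\le\sum_{j=0}^{k-1}\big\langle (j+1)g_{j+1}-jg_j,\ (j+1)w_{j+1}-jw_j\big\rangle .
$$

*Proof.* Since $(j+1)^2=(j+1)+j(j+1)$ and $j^2=-j+j(j+1)$, the $j$th summand equals

$$
(j+1)\langle g_{j+1},w_{j+1}\rangle-j\langle g_j,w_j\rangle+j(j+1)\langle g_{j+1}-g_j,w_{j+1}-w_j\rangle . \tag{4}
$$

The last term is nonnegative, and the others telescope. ∎

### 7.1 Proof of Theorem 4.1

Let $p_j:=jFz_j$ and $h_j:=(j+1)Fz_{j+1/2}$. After multiplication by $j+1$, step $j$ of FEG reads

$$
\begin{aligned}
(j+1)z_{j+1/2}&=z_0+jz_j-2\rho p_j-\tfrac1Lp_j,\\
(j+1)z_{j+1}&=z_0+jz_j-2\rho p_j-\tfrac1Lh_j .
\end{aligned} \tag{5}
$$

The two lines differ by $\frac1L(p_j-h_j)$. Lipschitz continuity therefore gives $\|p_{j+1}-h_j\|\le\|p_j-h_j\|$, that is,

$$
\langle p_{j+1}-p_j,h_j\rangle\ge\tfrac12\|p_{j+1}\|^2-\tfrac12\|p_j\|^2 . \tag{6}
$$

Let $w_j:=z_j-\rho Fz_j-z_*$. By (1), the sequences $Fz_j$ and $w_j$ satisfy the hypothesis of Lemma 7.1. By (1) with $z'=z_*$, also $\langle Fz_k,w_k\rangle\ge0$. The second line of (5) says that

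$$
(j+1)w_{j+1}-jw_j=z_0-z_*-\tfrac1Lh_j-\rho(p_{j+1}+p_j). \tag{7}
$$

Applying the lemma, and then telescoping with (6) and $p_0=0$, we get

$$
\begin{aligned}
0\le k\langle Fz_k,w_k\rangle
&\le\sum_{j=0}^{k-1}\Big\langle p_{j+1}-p_j,\ z_0-z_*-\tfrac1Lh_j-\rho(p_{j+1}+p_j)\Big\rangle\\
&\le\langle p_k,z_0-z_*\rangle-\tfrac1{2L}\|p_k\|^2-\rho\|p_k\|^2 .
\end{aligned} \tag{8}
$$

By the Cauchy–Schwarz inequality, $\frac\eta2\|p_k\|^2\le\|p_k\|\,\|z_0-z_*\|$. Hence $k\|Fz_k\|=\|p_k\|\le\frac2\eta\|z_0-z_*\|$, which is (2). ∎

## 8 Discussion: comparison with the potential function proof

The proof in [12] shows that

$$
V_k=\Big(\frac{\eta k^2}{2}-k\rho\Big)\|Fz_k\|^2-k\langle Fz_k,z_0-z_k\rangle
$$

is nonincreasing. We invoke the assumptions at the same pairs of points, and $V_k$ can be read off from our proof: it is the second member of (8) minus the last. The simplification comes from the sum placed between them.

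The potential lemma of [12] allows general step coefficients, and it becomes shorter when specialized to FEG. Even then, one must know $V_k$ in advance, choose a multiplier for each assumption, and collect a quadratic form in $Fz_k$, $Fz_{k+1/2}$ and $Fz_{k+1}$. None of these steps appears in Section 7, where the two bounds on the sum are independent of each other.

- **The lower bound does not use the algorithm.** For a comonotone $F$, the sum in Lemma 7.1, with $g_j=Fz_j$ and $w_j=z_j-\rho Fz_j-z_*$, is nonnegative along every sequence of points.
- **The upper bound does not use comonotonicity.** It holds along FEG for every $L$-Lipschitz continuous $F$. The three terms in the last line of (8) come, in order, from the three terms of (7).

This separation also explains the reuse of $Fz_k$ in the second line of FEG, whose role was left for future study in [12]. Passing from $z_j$ to $w_j$ contributes $-\rho(p_{j+1}-p_j)$ to (7). On its own, this would add $-\rho\|p_{j+1}-p_j\|^2$ to each summand, which has the wrong sign when $\rho<0$. The reused term $-2\rho p_j$ changes the contribution to $-\rho(p_{j+1}+p_j)$. Its inner product with $p_{j+1}-p_j$ is a difference of squares, which telescopes exactly for either sign of $\rho$. The condition $\rho>-\frac1{2L}$ is needed only for the final division by $\eta$.

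## 9 Conclusion

The accelerated rate of FEG follows from Chebyshev's inequality for running means and one comparison of distances. The proof treats all admissible $\rho$ and all iterations in the same way, and it holds unchanged in any real inner product space. Small modifications handle adaptive step sizes and stochastic errors. We have not determined the exact worst case of FEG for every pair $(k,\rho)$.

## Appendix

The proof of Theorem 4.1 does not depend on this appendix. We keep the notation $p_j=jFz_j$ and $h_j=(j+1)Fz_{j+1/2}$.

### A Proof of Example 1

Identify $(x,y)$ with $x+iy$, and let $\omega:=e^{i\theta}$. Then $Fz=L\omega z$, so Assumptions 1 and 2 hold with equality. Since $2\rho L=\omega+\bar\omega$, we have

$$
2\rho L\omega=1+\omega^2,\qquad \eta L\omega=1+\omega+\omega^2 .
$$

Multiplying (5) by $L\omega$ gives

$$
h_j=L\omega z_0-(\omega+\omega^2)p_j,\qquad p_{j+1}=L\omega z_0-\omega^2p_j-\omega h_j .
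$$

Eliminating $h_j$ yields $p_{j+1}=(1-\omega)L\omega z_0+\omega^3p_j$, and therefore

$$
z_0-\eta p_{j+1}=\omega^3(z_0-\eta p_j).
$$

As $p_0=0$, it follows that $\eta kFz_k=(1-\omega^{3k})z_0$. Finally, $|1-\omega^{3k}|^2=4\sin^2(3k\theta/2)$. ∎

### B Proof of Theorem 5.1

Fix $j\ge0$. Equation (5) holds with $(\tau_j,\rho_j)$ in place of $(\frac1L,\rho)$, so the first line of (3) gives (6).

For $i\in\{j,j+1\}$, take $g_i=Fz_i$ and $w_i=z_i-\rho_jFz_i-z_0$. Then

$$
(j+1)w_{j+1}-jw_j=-\tau_jh_j-\rho_j(p_{j+1}+p_j).
$$

The last term of (4) is nonnegative by (3) if $j\ge1$, and it vanishes if $j=0$. Hence (4) and (6) give

$$
\langle p_{j+1},w_{j+1}\rangle-\langle p_j,w_j\rangle\le-\frac{\eta_j}2\big(\|p_{j+1}\|^2-\|p_j\|^2\big).
$$

With $m_j(i):=\frac{\eta_j}2i^2-\rho_ji=\frac i2\big((i-1)\eta_j+\tau_j\big)$, this reads

$$
\langle p_{j+1},z_{j+1}-z_0\rangle-\langle p_j,z_j-z_0\rangle\le m_j(j)\|Fz_j\|^2-m_j(j+1)\|Fz_{j+1}\|^2 .
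$$

The step sizes are nonincreasing, so $m_j(j+1)\ge m_{j+1}(j+1)$. Summing over $0\le j<k$ and then using comonotonicity at $z_k$ and $z_*$, we obtain

$$
m_k(k)\|Fz_k\|^2\le\langle p_k,z_0-z_k\rangle\le k\|Fz_k\|\,\|z_0-z_*\|-k\rho\|Fz_k\|^2 .
$$

The claim follows because $m_k(k)+k\rho=\frac k2\big((k-1)\eta_k+\tau_k+2\rho\big)>0$. ∎

### C Proof of Theorem 6.1

Let $a_j:=j\xi_j$, $b_j:=(j+1)\xi_{j+1/2}$ and $\kappa:=-2\rho L\in[0,1)$, so that $L\eta=1-\kappa$. The updates (5) become

$$
\begin{aligned}
(j+1)z_{j+1/2}&=z_0+jz_j-\tfrac{1-\kappa}{L}(p_j+a_j),\\
(j+1)z_{j+1}&=z_0+jz_j+\tfrac\kappa L(p_j+a_j)-\tfrac1L(h_j+b_j).
\end{aligned} \tag{9}
$$

Since $F$ is Lipschitz continuous, all these vectors are square integrable, and

$$
\|p_{j+1}-h_j\|\le\|(p_j-h_j)+(a_j-b_j)\| .
$$

Thus (6) holds after subtracting $\langle p_j-h_j,a_j-b_j\rangle+\frac12\|a_j-b_j\|^2$ from its right-hand side. The right-hand side of (7) gains the term $\frac1L(\kappa a_j-b_j)$. Lemma 7.1 applies to every realization of the iterates, so the chain (8) gives

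$$
\frac\eta2\|p_k\|^2\le\langle p_k,z_0-z_*\rangle+\frac1L\sum_{j=0}^{k-1}e_j, \tag{10}
$$

where

$$
e_j:=\tfrac12\|a_j-b_j\|^2+\langle p_j-h_j,a_j-b_j\rangle+\langle p_{j+1}-p_j,\kappa a_j-b_j\rangle .
$$

Write $A_j:=\mathbb E\|a_j\|^2$ and $B_j:=\mathbb E\|b_j\|^2$. The vectors $p_j,a_j,b_j$ are independent, and $h_j$ is independent of $b_j$. Therefore

$$
\mathbb Ee_j=\tfrac12(A_j+B_j)-\mathbb E\langle h_j,a_j\rangle+\kappa\,\mathbb E\langle p_{j+1},a_j\rangle-\mathbb E\langle p_{j+1},b_j\rangle .
$$

We bound the three correlations by a device from the appendix of [12]. If $\xi$ has mean zero and $\phi$ is a random $c$-Lipschitz map independent of $\xi$, then

$$
|\mathbb E\langle\phi(\xi),\xi\rangle|=|\mathbb E\langle\phi(\xi)-\phi(0),\xi\rangle|\le c\,\mathbb E\|\xi\|^2 .
$$

With the other noise vectors held fixed, (9) shows that $h_j$ is $(1-\kappa)$-Lipschitz in $a_j$. It follows that $p_{j+1}$ is Lipschitz in $a_j$ with constant $\kappa+(1-\kappa)=1$. It is also $1$-Lipschitz in $b_j$. Consequently,

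$$
\mathbb Ee_j\le\tfrac12(A_j+B_j)+(1-\kappa)A_j+\kappa A_j+B_j=\tfrac32(A_j+B_j).
$$

Inserting $\langle p_k,z_0-z_*\rangle\le\frac\eta4\|p_k\|^2+\frac1\eta\|z_0-z_*\|^2$ into (10) and taking expectations gives

$$
\frac{\eta k^2}4\,\mathbb E\|Fz_k\|^2\le\frac{\|z_0-z_*\|^2}{\eta}+\frac3{2L}\sum_{j=0}^{k-1}(A_j+B_j).
$$

Since $A_j=j^2\sigma_j^2$ and $B_j=(j+1)^2\sigma_{j+1/2}^2$, dividing by $\eta k^2/4$ completes the proof. ∎
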